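# Minimal-Memory Anderson Mixing with a Polynomial Radius of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-AM, introduced by Wei, Bao, Liu and Yang, is a form of Anderson mixing that keeps a single vector pair. Its local theory gives the conjugate gradient (CG) rate between restarts, but the neighbourhood and the remainder constant are unspecified. We show that these quantities hide a real instability. For every constant mixing parameter allowed by that theory, step $m$ can multiply the error by a factor of order $\kappa$, the condition number, from a scaled distance $O(\kappa^{2-m})$, and no safeguard reacts. We then prove a convergence bound with an explicit, dimension-free remainder. A one-line rule for the mixing parameter makes this remainder polynomial in $\kappa$ and in the cycle length, without any safeguard. From a scaled gradient norm of order $\kappa^{-3}$, the resulting method reduces the gradient by a factor $\varepsilon$ with $(\frac12+o(1))\sqrt\kappa\ln(1/\varepsilon)$ gradient evaluations. It needs neither a line search nor the strong convexity constant.

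## 1 Introduction

Anderson mixing (AM) [3] speeds up a fixed-point iteration by recombining past iterates, at the price of storing them. For minimization, Wei, Bao, Liu and Yang [1] reduced the storage to one vector pair. Their method, Min-AM, uses one gradient per step and reproduces CG on quadratics.

Their main result concerns a function whose Hessian is $M$-Lipschitz, with spectrum in $[\mu,L]$, near a minimizer $x^*$. Put $A=\nabla^2f(x^*)$ and
$$\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta_k=\max\{|1-\beta_kL|,\,|1-\beta_k\mu|\},$$
where $\beta_k$ is the mixing parameter. Suppose that $\theta_k\le\theta<1$, that three restart tests are imposed, and that the starting point is close enough to $x^*$. Counting steps from the last restart, [1, Theorem 2] gives
$$\|x_{k+1}-x^*\|_A\le 2\theta_k\rho^k\|x_0-x^*\|_A+M\cdot O(\|x_0-x^*\|^2).\tag{1}$$

The leading term expresses acceleration only once $k$ is of order $\sqrt\kappa$. The strength of (1) therefore depends on how the neighbourhood and the hidden constant vary with $k$ and $\kappa$. Our contributions address this dependence.

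- **An obstruction.** Under the hypotheses of (1), the inverse radius and the hidden constant cannot both be polynomial in $\kappa$ and $k$ (Theorem 1).
- **An explicit bound.** We prove (1) with an explicit remainder, under weaker smoothness and without restart tests (Theorem 2). With a new rule for $\beta_k$, the remainder is
$$C\kappa k^{3/2}(k+\sqrt\kappa)\,M\mu^{-3/2}\|x_0-x^*\|_A^2,$$
where $C$ is absolute. The leading term and the Min-AM recurrences are unchanged.
- **A complexity bound.** On a neighbourhood of polynomial size, a restarted version attains the factor $\rho$ over the whole run, with $O(\log\log(1/\varepsilon))$ restarts (Theorem 3).

**Related work.** The closest results are [1] and its sequel [2]. The sequel extends the multi-step analysis to restarted Type-I and Type-II AM. It keeps the three tests and leaves the radius and the constants implicit. Both papers compare the nonlinear run with a run on the quadratic model, in the manner of Cohen [4].

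For AM with a longer history, local rates appear in [5–7]. Explicit perturbation bounds are available when the extrapolation weights are regularized or constrained [8, 9]. Tang et al. [10] monitor rounding errors in a short-recurrence AM with a scalar sequence and restart when it becomes large. Our factor $\Lambda_k$ plays a similar role for nonlinear errors, but the mixing parameter can keep it equal to one.

Other methods avoid the difficulty by design. Karimi and Vavasis [11] let nonlinear CG fall back on accelerated gradient steps. Finite-difference Newton–Krylov methods [12, 13] take all differences at one base point. Our claims concern the Min-AM recurrence, and we do not claim larger neighbourhoods than those of these other methods.

Our proof borrows two ideas from finite-precision analysis. Paige [14] showed that local orthogonality keeps Ritz values near the spectral interval; see [15] for a recent treatment. Greenbaum [16] prolonged a perturbed recurrence and interpreted it as exact CG for another matrix. We prove the version of Paige's result that we need.

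**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|v\|_A^2=v^TAv$, and $\|v\|_*^2=v^TA^{-1}v$. The closed ball of radius $R$ about $x$ is $\mathcal B_R(x)$. For a scalar, $t^\dagger=1/t$ if $t\neq0$, and $0^\dagger=0$. The letters $C$ and $c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We assume $\kappa\ge2$, which can be arranged by enlarging $L$.

## 2 The Min-AM scheme

Let $f:\mathbb R^d\to\mathbb R$, $r(x)=-\nabla f(x)$ and $r_k=r(x_k)$. A *cycle* of Min-AM starts from $x_0$ with $p_0=q_0=0$. For $k\ge1$, the stored pair is
$$p_k=x_k-x_{k-1}-\zeta_kp_{k-1},\qquad q_k=r_k-r_{k-1}-\zeta_kq_{k-1},\tag{2}$$
where $\zeta_k=(p_{k-1}^Tq_{k-1})^\dagger p_{k-1}^T(r_k-r_{k-1})$. With $\Gamma_k=(p_k^Tq_k)^\dagger p_k^Tr_k$, the update for $k\ge0$ is
$$\begin{aligned}y_k&=x_k-\Gamma_kp_k,& s_k&=r_k-\Gamma_kq_k,\\ u_k&=s_k-(p_k^Tq_k)^\dagger(q_k^Ts_k)\,p_k,\qquad& x_{k+1}&=y_k+\beta_ku_k.\end{aligned}\tag{3}$$

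The vectors $y_k$ and $s_k$ are called $x_k^{(1)}$ and $r_k^{(1)}$ in [1]. On a quadratic they are the CG iterate and residual, whatever the positive $\beta_k$. We regard $y_k$ as the approximation and $x_{k+1}$ as a probe at which the next gradient is measured.

The restarted method of [1] fixes $\bar m$, $\tau\in(0,1)$ and $\eta>0$. It begins a new cycle whenever one of the following tests fails:
$$k\le\bar m,\qquad |p_k^Tq_k|\ge\tau|p_1^Tq_1|,\qquad \|r_k\|\le\eta\|r_0\|.\tag{4}$$

The setting of [1] is the following.

**Assumption 1.** $\nabla f(x^*)=0$. On $\mathcal B_{\bar R}(x^*)$, the Hessian is $M$-Lipschitz and satisfies $\mu I\preceq\nabla^2f\preceq LI$. We write $A=\nabla^2f(x^*)$.

## 3 Min-AM with a polynomial radius

### 3.1 The instability of short mixing steps

The residual $r(y_k)$ is never evaluated. Its substitute $s_k$ is obtained by linear interpolation or extrapolation. If a probe is much shorter than the step that follows it, the extrapolation magnifies the old error, and the magnifications compound.

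**Theorem 1.** *Fix $m\ge3$, $\tau\in(0,1)$ and $\eta>1$. There are $c_m,C_m>0$ such that the following holds for all sufficiently large $\kappa$, with a suitable $\mu$ and $L=\kappa\mu$. For every constant $\beta_k\equiv\beta\in(0,2/L)$, there are a smooth $f$ satisfying Assumption 1 on all of $\mathbb R^{m+1}$ and a point $x_0$ with*
$$M\mu^{-3/2}\|x_0-x^*\|_A\le C_m\kappa^{2-m},$$
*such that, for any $\bar m\ge m$, the tests (4) hold at steps $1,\dots,m$ and*
$$\|x_{m+1}-x^*\|_A\ge c_m\kappa\,\|x_0-x^*\|_A .$$

The proof is in Appendix C.

**Remark 1.** Suppose that (1) holds with remainder $QM\mu^{-3/2}\|x_0-x^*\|_A^2$ whenever $M\mu^{-3/2}\|x_0-x^*\|_A\le w$. By Theorem 1, either $w<C_m\kappa^{2-m}$ or $Q$ is at least of order $\kappa^{m-1}$. Since $m$ is arbitrary, no polynomial bounds both $1/w$ and $Q$. This includes the choice $\beta=2/(L+\mu)$.

### 3.2 The probe floor and the convergence bound

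As long as $s_k\ne0$, we have $u_k\neq 0$ and can define
$$h_k=\beta_k\|u_k\|,\qquad \sigma_k=1-\Gamma_{k+1},\qquad \ell_0=0,\qquad \ell_{k+1}=\max\{1,2\sigma_k\}\,h_k .$$
Here $h_k$ is the probe length, and $\sigma_kh_k$ is essentially the length of the step from $y_k$ to $y_{k+1}$. The *amplification factors* are
$$\Lambda_{-1}=1,\qquad\Lambda_k=\max\{1,\ \Lambda_{k-1}\ell_k/h_k\}.$$

We call $\beta_k>0$ *admissible* if $\beta_k\le\max\{2/L,\ \ell_k/\|u_k\|\}$. All parameters allowed in (1) are admissible. So is the **probe floor**
$$\beta_k=\max\{\beta,\ \ell_k/\|u_k\|\},\qquad 0<\beta\le2/L .\tag{5}$$
This rule costs one extra scalar and one norm per step. It gives $h_k\ge\ell_k$, and hence $\Lambda_k=1$ for every $k$.

The main theorem needs less smoothness than Assumption 1.

**Assumption 2.** $\nabla f(x^*)=0$, and $A$ is a symmetric matrix with $\mu I\preceq A\preceq LI$. The map $x\mapsto\nabla f(x)-A(x-x^*)$ is $\omega\mu$-Lipschitz on $\mathcal B_{5R}(x^*)$, where $R=\|x_0-x^*\|_A/\sqrt\mu$.

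If $5R\le\bar R$, Assumption 1 implies Assumption 2 with
$$\omega=5M\mu^{-3/2}\|x_0-x^*\|_A.\tag{6}$$

**Theorem 2.** *Let Assumption 2 hold and let $k\ge1$. Run (2)–(3) with admissible $\beta_0,\dots,\beta_{k-1}$, and suppose that $s_0,\dots,s_{k-1}\neq0$. Put*
$$\Lambda=\max_{j<k}\Lambda_j,\qquad K_k=\kappa k^{3/2}(k+\sqrt\kappa).$$
*If $(k+1)\Lambda^2\omega\le10^{-3}$, then $p_j^Tq_j<0$ for $1\le j\le k$, and*
$$\|y_k-x^*\|_A\le\big(2\rho^k+CK_k\Lambda\omega\big)\|x_0-x^*\|_A.\tag{7}$$
*If the cycle is closed with any $\beta_k\in(0,2/L]$, then also*
$$\|x_{k+1}-x^*\|_A\le\big(2\theta_k\rho^k+CK_k\Lambda\omega\big)\|x_0-x^*\|_A.\tag{8}$$
*When $\beta_0,\dots,\beta_{k-1}$ follow (5), all of this holds with $\Lambda=1$.*

The proof is in Appendix A.

**Remark 2.** With $\Lambda=1$, inserting (6) into (8) gives the remainder announced in Section 1. In particular, a cycle of $\lceil\sqrt\kappa\rceil$ steps halves the error once $\omega\le c\kappa^{-9/4}$. These bounds do not depend on $\beta$, so any crude upper estimate of $L$ suffices to run (5).

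**Remark 3.** Theorem 2 contains (1). In the setting of [1], the tests (4) bound $\Lambda$ by a constant exponential in $\bar m$. The further assertion of [1] that the error is quadratic at $k=d$ also remains true under (5). Both facts are verified in Appendix A.5.

### 3.3 The restarted method

We end a cycle when $s_k$ is small and restart from $y_k$. The tolerances are forcing terms of the kind used in inexact Newton methods [12].

**Algorithm 1** (Restarted Min-AM with the probe floor)

**Input:** $x\in\mathbb R^d$, $\beta\in(0,2/L]$, $\varepsilon\in(0,\frac12]$. Set $G=\|\nabla f(x)\|$.

**While** $\|\nabla f(x)\|>\varepsilon G$:

1. Set $a=\|\nabla f(x)\|/G$ and $\xi=\frac14\max\{\sqrt a,\ \varepsilon/a\}$.
2. Run (2), (3) and (5) from $x_0=x$ until $\|s_k\|\le\xi\|r_0\|$.
3. Set $x=y_k$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that the input lies in $\mathcal B_{\bar R}(x^*)$ and*
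$$G\le\min\Big\{\frac{\mu\bar R}{6},\ \frac{c\,\mu^2}{M\kappa^3}\Big\}.$$
*Then Algorithm 1 stops after $J\le2+\log_{3/2}\log_2(1/\varepsilon)$ cycles. The number of gradient evaluations is at most*
$$1+2J+\frac{\ln(1/\varepsilon)+J\ln(24\sqrt\kappa)}{\ln(1/\rho)}\ \le\ \frac{\sqrt\kappa}{2}\ln\frac1\varepsilon+CJ\sqrt\kappa\ln\kappa .$$

The proof is in Appendix B. The leading term is that of the classical CG bound for quadratics. By comparison, iterating the leading term of (1) with a fixed $\bar m$ pays its prefactor once per cycle.

## 4 Conclusion

The mixing parameter has no effect on the approximations $y_k$ for a quadratic. For a nonlinear function, it controls how old errors propagate. Constant parameters below $2/L$ can make the region of acceleration smaller than any power of $1/\kappa$ as the cycle length grows. A floor on the probe length restores a region of polynomial size with the same single vector pair.

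## A Details of the convergence bound

We first bound the errors made in each step (A.1 and A.2). We then show that such errors barely move the spectrum of a Lanczos matrix (A.3). Finally, we apply the classical CG bound to that matrix (A.4).

### A.1 Exact identities

Put $t_j=-p_j^Tq_j$, and assume that $j=0$ or $t_j\ne0$. Define
$$c_j=-t_j^\dagger p_j^Tr_{j+1},\qquad \tilde y_j=y_j+c_jp_j,\qquad\tilde s_j=s_j+c_jq_j.$$
The definitions (2)–(3) give
$$p_j^Ts_j=0,\qquad q_j^Tu_j=0,\qquad s_j^Tu_j=\|s_j\|^2,\qquad p_j^Tq_{j+1}=0.\tag{9}$$
Since $\zeta_{j+1}=c_j-\Gamma_j$, we have
$$\begin{aligned}p_{j+1}&=x_{j+1}-\tilde y_j=\beta_ju_j-c_jp_j,\qquad& q_{j+1}&=r_{j+1}-\tilde s_j,\\ y_{j+1}&=\tilde y_j+\sigma_jp_{j+1},& s_{j+1}&=\tilde s_j+\sigma_jq_{j+1}.\end{aligned}\tag{10}$$
If $t_{j+1}\ne0$, multiplying the last equation by $p_{j+1}^T$ and by $p_j^T$ gives
$$\sigma_jt_{j+1}=p_{j+1}^T\tilde s_j=\beta_j\|s_j\|^2+c_j^2t_j,\qquad p_j^Ts_{j+1}=-c_jt_j.\tag{11}$$

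We track the residual gap, the secant defect and the energy:
$$\delta_j=s_j-r(y_j),\qquad z_j=q_j+Ap_j,\qquad E_j=\|s_j\|_*.$$

### A.2 Control of the residual gap

For the rest of Appendix A, translate and rescale so that $x^*=0$ and $\mu=R=1$. This leaves $\omega$ and $\Lambda$ unchanged. Now $L=\kappa$, $\|x_0\|_A=1$, and
$$\|v\|_*\le\|v\|\le\|v\|_A,\qquad \|v\|_A\le\sqrt\kappa\|v\|,\qquad\|v\|\le\sqrt\kappa\|v\|_*.$$
The map $N(x)=r(x)+Ax$ vanishes at $0$ and is $\omega$-Lipschitz on $\mathcal B_5(0)$. Write $\bar\omega=\Lambda\omega$ and $G_j=3+84j\Lambda^2\omega$, so that $G_j\le4$ for $j\le k$.

**Lemma 1.** *Under the hypotheses of Theorem 2, the following hold for $0\le j\le k$:*

- (a) $\|\delta_j\|\le G_j\omega\Lambda_{j-1}\ell_j$ *and* $\ell_j\le3$;
- (b) $\|z_j\|\le6\bar\omega\|p_j\|$, *and* $p_j\neq0$ *if* $j\ge1$;
- (c) $E_j\le1+47(j+1)\bar\omega\le1.05$;
- (d) $\|y_j+A^{-1}s_j\|_A\le17\bar\omega$ *and* $\|y_j\|\le1.1$;
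- (e) $\|u_j\|\le1.1\kappa$.

*Moreover, for $j<k$,*
$$|c_j|t_j\le33\bar\omega\|p_j\|,\qquad\|c_jq_j+\sigma_jz_{j+1}\|_*\le47\bar\omega,\qquad E_{j+1}\le E_j+47\bar\omega.\tag{12}$$

*Proof.* We first record some implications. Since $t_j=\|p_j\|_A^2-p_j^Tz_j$, part (b) gives $t_j\ge0.994\|p_j\|_A^2$.

If $y_j\in\mathcal B_5(0)$, then (a) and (c) give (d), because $Ay_j+s_j=\delta_j+N(y_j)$.

Parts (b) and (c) give (e). For $j=0$ this is clear. For $j\ge1$, the relation $s_j\perp p_j$ implies $(q_j^Ts_j)^2\le\|s_j\|^2(\|q_j\|^2-t_j^2/\|p_j\|^2)$. Hence
$$\|u_j\|\le\|s_j\|\frac{\|p_j\|\|q_j\|}{t_j}\le1.05\sqrt\kappa\cdot\frac{\sqrt\kappa+0.006}{0.994}\le1.1\kappa.$$

Thus (a)–(e) hold for $j=0$. Assume that they hold for some $j<k$. Admissibility, (a) and (e) give $h_j\le3$, so $\|x_{j+1}\|\le4.1$. The definition of $\Lambda_j$ gives $\|\delta_j\|\le G_j\omega\Lambda_jh_j$.

*The coefficient $c_j$.* We have $r_{j+1}=s_j-\beta_jAu_j+v$, where $v=N(x_{j+1})-N(y_j)-\delta_j$ satisfies $\|v\|\le5\bar\omega h_j$. By (9),
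$$c_jt_j=\beta_jz_j^Tu_j-p_j^Tv.$$
It follows that
$$|c_j|t_j\le11\bar\omega h_j\|p_j\|,\qquad \|c_jp_j\|_A\le12\bar\omega h_j,\qquad\|c_jq_j\|_*\le13\bar\omega h_j.$$
Consequently $\|\tilde y_j\|\le1.2$, $\|\tilde s_j\|_*\le1.09$, and $0.988h_j\le\|p_{j+1}\|\le1.012h_j$.

*The new pair.* Put $\tilde\delta=\tilde s_j-r(\tilde y_j)=\delta_j+c_jz_j+N(y_j)-N(\tilde y_j)$. Then
$$\|\tilde\delta\|\le G_j\omega\Lambda_jh_j+84\bar\omega^2h_j\le G_{j+1}\omega\Lambda_jh_j.$$
Since $z_{j+1}=N(x_{j+1})-N(\tilde y_j)-\tilde\delta$, we obtain
$$\|z_{j+1}\|\le\omega\|p_{j+1}\|+4\bar\omega h_j\le6\bar\omega\|p_{j+1}\|.$$
This is (b) at $j+1$.

*The step.* By (11), $\sigma_j>0$ and $\sigma_j\|p_{j+1}\|_A\le\|\tilde s_j\|_*/0.994\le1.1$. Hence
$$\ell_{j+1}\le3,\qquad \|y_{j+1}\|\le2.3,\qquad \|\sigma_jz_{j+1}\|_*\le7\bar\omega.$$
Again by (11),
$$\|\tilde s_j-\sigma_jAp_{j+1}\|_*^2=\|\tilde s_j\|_*^2-\sigma_j^2\big(2t_{j+1}-\|p_{j+1}\|_A^2\big)\le\|\tilde s_j\|_*^2.$$
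As $s_{j+1}=\tilde s_j-\sigma_jAp_{j+1}+\sigma_jz_{j+1}$, these estimates prove (12) and hence (c) at $j+1$.

*The new gap.* By (10),
$$\delta_{j+1}=(1-\sigma_j)\tilde\delta+\sigma_j\big(N(x_{j+1})-N(\tilde y_j)\big)-\big(N(y_{j+1})-N(\tilde y_j)\big).$$
Therefore
$$\|\delta_{j+1}\|\le|1-\sigma_j|\,\|\tilde\delta\|+2\sigma_j\omega\|p_{j+1}\|\le(|1-\sigma_j|+\sigma_j)\,G_{j+1}\omega\Lambda_jh_j\le G_{j+1}\omega\Lambda_j\ell_{j+1}.$$
This is (a) at $j+1$, and (d) and (e) follow. ∎

### A.3 A spectral enclosure

The next lemma is of the type proved by Paige [14]. Its bound depends only on the number of inexact steps, however many exact steps follow them.

**Lemma 2.** *Let $v_0,\dots,v_{n+1}$ be unit vectors, and let $b_0=0$, $b_1,\dots,b_n>0$ and $b_{n+1}\ge0$. Suppose that*
$$Av_j=a_jv_j-b_jv_{j-1}-b_{j+1}v_{j+1}+F_j\qquad(0\le j\le n).$$
*Put $o_0=0$ and $o_{j+1}=b_{j+1}v_j^Tv_{j+1}$. Let $\iota>0$ and $m\ge1$. Assume that $\|F_j\|,|o_{j+1}|\le\iota$ for $j<m$, and that both vanish for $j\ge m$.*

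*Let $T$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_n$ and off-diagonal $-b_1,\dots,-b_n$. Then its spectrum lies in $[\lambda_{\min}(A)-D,\ \lambda_{\max}(A)+D]$, where $D=600m^{3/2}\iota$.*

*Proof.* The argument uses only the symmetry of $A$. It suffices to prove the lower bound, since the upper bound follows on replacing $A$ by $-A$ and $v_j$ by $(-1)^jv_j$.

Put $\lambda=\lambda_{\min}(A)-D$ and $B=A-\lambda I\succeq DI$. Let $g_j=B^{-1}F_j$, so that $\|g_j\|\le\gamma:=\iota/D$. The pivots of $T-\lambda I$ are
$$\pi_0=a_0-\lambda,\qquad \pi_j=a_j-\lambda-b_j^2/\pi_{j-1}.$$
We show that they are positive. As long as the earlier pivots are positive, define $\phi_0=1$, $\phi_j=\pi_{j-1}\phi_{j-1}/b_j>0$, $Y_{-1}=0$, and
$$Y_j=\sum_{i\le j}\phi_i(v_i-g_i),\qquad S_j=\sum_{i\le j}\phi_i^2,\qquad W_j=\pi_j\phi_j^2,\qquad\psi_j=\frac{v_j^TY_{j-1}}{\phi_j}.$$

*Identities.* The recurrence telescopes to
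$$BY_j=\phi_j(\pi_jv_j-b_{j+1}v_{j+1}).\tag{13}$$
We have $Y_i^TBY_i-Y_{i-1}^TBY_{i-1}=\phi_i(v_i-g_i)^TB(Y_i+Y_{i-1})$. Inserting (13) and summing over $i\le j$ gives
$$Y_j^TBY_j=W_j+\Delta_j,\qquad \Delta_j=\sum_{i\le j}\big[\phi_i^2(o_i-o_{i+1})-\phi_iF_i^T(Y_i+Y_{i-1})\big].\tag{14}$$

Suppose that $j<n$ and $\pi_j>0$. Multiplying (13) by $Y_j^T$ gives $Y_j^TBY_j=W_j(1+\psi_j-v_j^Tg_j-\psi_{j+1})$. Comparison with (14) yields
$$\psi_{j+1}=\psi_j-v_j^Tg_j-\Delta_j/W_j.\tag{15}$$
Equation (13) also reads $v_j/\phi_j-v_{j+1}/\phi_{j+1}=BY_j/W_j$. With $Z_j=v_j^TB^{-1}v_j/\phi_j^2$, it follows that
$$Z_j-Z_{j+1}=(1+\psi_j+\psi_{j+1}-v_j^Tg_j)/W_j.\tag{16}$$

*Induction.* Assume that $\pi_0,\dots,\pi_{j-1}>0$ and that $|\psi_i|\le\frac18$ for $i\le j$. This holds for $j=0$. For $i\le j$,
$$\|Y_i\|^2-\|Y_{i-1}\|^2=\phi_i^2(1+2\psi_i-v_i^Tg_i)-\phi_ig_i^T(Y_i+Y_{i-1}).$$
Moreover, $\sum_{l\le i}\phi_l\|g_l\|\le\gamma\sqrt{mS_i}\le\sqrt{S_i}/600$. Thus $\bar Y=\max_{l\le i}\|Y_l\|$ satisfies $\bar Y^2\le1.26S_i+\bar Y\sqrt{S_i}/300$, so $\bar Y\le2\sqrt{S_i}$. The same identity then gives $\|Y_i\|^2\ge S_i/2$.

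By (14), for $i\le j$,
$$|\Delta_i|\le6\iota\sqrt m\,S_{\min\{i,m\}},\qquad W_i\ge\tfrac12DS_i-6\iota\sqrt m\,S_i\ge\tfrac14DS_i.$$
In particular $\pi_j>0$, and $|\Delta_i|/W_i\le24\gamma\sqrt m$.

It remains to bound $\psi_{j+1}$ when $j<n$. We use the last estimate for $i<m$ and for $i=j$, which accounts for at most $m+1$ indices.

If $j>m$, the remaining indices are handled by (16), which gives $Z_i-Z_{i+1}\ge1/(2W_i)$ for $i<j$. Hence $Z_m\le Z_i\le1/(D\phi_i^2)$ for $i\le m$, and so $S_mZ_m\le(m+1)/D$. Therefore
$$\sum_{m\le i<j}\frac{|\Delta_i|}{W_i}\le12\iota\sqrt m\,S_mZ_m\le12\gamma\sqrt m\,(m+1).$$
Summing (15), we conclude that
$$|\psi_{j+1}|\le\gamma m+36\gamma\sqrt m\,(m+1)\le73\gamma m^{3/2}<\tfrac18.\qquad∎$$

### A.4 Proof of Theorem 2

Lemma 1(b) gives $p_j^Tq_j<0$ for $1\le j\le k$. The main task is to prove
$$E_k\le2\rho^k+CK_k\bar\omega.\tag{17}$$

**Step 1: a perturbed CG recurrence.** For $j<k$, put
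$$w_j=p_{j+1}/\beta_j,\qquad\nu_j=\|s_j\|^2,\qquad\alpha_j=\nu_j/\|w_j\|_A^2,$$
and let $w_{-1}=0$. By (9)–(10), there are scalars $\gamma_j$, with $\gamma_0=0$, and vectors $f_j$ such that
$$w_j=s_j+\gamma_jw_{j-1},\qquad s_{j+1}=s_j-\alpha_jAw_j+f_j,\qquad w_j^Ts_j=\nu_j,\qquad w_j^Ts_{j+1}=0.\tag{18}$$
The departures from exact CG satisfy
$$|w_{j-1}^TAw_j|\le6\bar\omega\|w_{j-1}\|_A\|w_j\|_A,\qquad\|f_j\|_*\le47\bar\omega,\qquad|w_{j-1}^Ts_{j+1}|\le33\bar\omega\|w_{j-1}\|_A.\tag{19}$$

The first bound follows from $p_j^TAp_{j+1}=p_j^Tz_{j+1}$. The third follows from (11)–(12). For the second, note that $f_j$ differs from $c_jq_j+\sigma_jz_{j+1}$ by a multiple of $Aw_j$, and that $w_j^Tf_j=0$. Thus $f_j$ is an orthogonal projection of that vector in the $*$-inner product, and (12) applies.

To prove (17), we may assume $E_k\ge C_1K_k\bar\omega$ for a large absolute constant $C_1$. We may also assume $\omega>0$, since the case $\omega=0$ follows by a limit. Put $X=\sqrt\kappa\,\bar\omega$. By (12) and (19),
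$$\|s_j\|\ge E_j\ge E_k/2\ge X\quad(j\le k),\qquad\|f_j\|\le47X.\tag{20}$$

**Step 2: exact continuation.** For the analysis only, continue (18) for $j\ge k$. Take $f_j=0$, choose $\gamma_j$ so that $w_{j-1}^TAw_j=0$, and stop if $s_{j+1}=0$. All of (18) remains valid, and the three left-hand sides in (19) vanish for $j\ge k$.

For these indices $\|w_j\|_A\le\|s_j\|_A$, so $E_j^2-E_{j+1}^2=\alpha_j\nu_j\ge E_j^2/\kappa$. Therefore
$$\sum_{j\ge k}\alpha_j\nu_j=E_k^2.\tag{21}$$
For $j<k$, we have $E_j^2-\alpha_j\nu_j=\|s_{j+1}-f_j\|_*^2\ge E_{j+1}^2-C\bar\omega$. Hence
$$\sum_{j\ge0}\alpha_j\nu_j\le1+Ck\bar\omega.\tag{22}$$

**Step 3: a three-term recurrence.** Expanding $s_j=w_j-\gamma_jw_{j-1}$ and using (19) gives
$$\kappa\nu_j\ge\|s_j\|_A^2\ge(1-6\bar\omega)\big(\|w_j\|_A^2+\gamma_j^2\|w_{j-1}\|_A^2\big).$$
Consequently
$$\max\{\|w_j\|_A,\ |\gamma_j|\|w_{j-1}\|_A\}\le\sqrt{2\kappa}\,\|s_j\|,\qquad1/\alpha_j\le2\kappa.\tag{23}$$

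Let $j<k$. Since $s_j^Ts_{j+1}=-\gamma_jw_{j-1}^Ts_{j+1}$, we get
$$|s_j^Ts_{j+1}|\lesssim X\|s_j\|.\tag{24}$$
Put $\hat\gamma_{j+1}=\nu_{j+1}/\nu_j$. From $\|s_{j+1}\|\le\|s_j\|+\|f_j\|+\alpha_j\sqrt\kappa\|w_j\|_A$, together with (20) and (23), we obtain
$$\big(\hat\gamma_{j+1}/\alpha_j\big)^{1/2}=\|s_{j+1}\|\,\|w_j\|_A/\nu_j\lesssim\sqrt\kappa.\tag{25}$$

Expanding $\alpha_jw_j^TAw_{j+1}$ with (18) gives the identity
$$\nu_j(\gamma_{j+1}-\hat\gamma_{j+1})=\alpha_jw_j^TAw_{j+1}-s_j^Ts_{j+1}-f_j^Ts_{j+1}.$$
Multiply it by $\|w_j\|_A/\nu_j$. The first term on the right is then at most $6\bar\omega\|w_{j+1}\|_A\lesssim\kappa\bar\omega=\sqrt\kappa X$ in absolute value. The second is $\lesssim\sqrt\kappa X$ by (23)–(24). The third is $\lesssim\sqrt\kappa X$ by (20) and (25). Hence
$$\|(\gamma_{j+1}-\hat\gamma_{j+1})Aw_j\|\lesssim\kappa X.\tag{26}$$
For $j\ge k$, the same identities give $s_j^Ts_{j+1}=0$ and $\gamma_{j+1}=\hat\gamma_{j+1}$.

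Now set
$$v_j=\frac{s_j}{\|s_j\|},\qquad a_j=\frac1{\alpha_j}+\frac{\hat\gamma_j}{\alpha_{j-1}},\qquad b_{j+1}=\frac{\|s_{j+1}\|}{\alpha_j\|s_j\|},$$
omitting terms with index $-1$. If the continuation stops with $s_{j+1}=0$, let $v_{j+1}$ be any unit vector.

The equation $As_j=Aw_j-\gamma_jAw_{j-1}$ becomes the recurrence of Lemma 2, with
$$\|s_j\|F_j=\frac{f_j}{\alpha_j}-\frac{\hat\gamma_jf_{j-1}}{\alpha_{j-1}}+(\hat\gamma_j-\gamma_j)Aw_{j-1},\qquad o_{j+1}=\frac{s_j^Ts_{j+1}}{\alpha_j\nu_j}.$$
By (20) and (23)–(26), the lemma applies with $m=k+1$ and $\iota=C\kappa X/E_k$. It applies for every $n\ge k$ with $s_n\neq0$. The spectrum of $T$ therefore lies in $[1-D,\kappa+D]$, where
$$D\lesssim k^{3/2}\kappa^{3/2}\bar\omega/E_k.\tag{27}$$
If $C_1$ is large enough, then $D\le\frac12$.

**Step 4: exact CG on $T$.** Let $e_0,\dots,e_n$ be the coordinate vectors. Put $\hat s_j=\sqrt{\nu_j}\,e_j$ for $j\le n$, and $\hat s_{n+1}=0$. Define $\hat w_0=\hat s_0$ and $\hat w_j=\hat s_j+\hat\gamma_j\hat w_{j-1}$.

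By induction, $T\hat w_j=(\hat s_j-\hat s_{j+1})/\alpha_j$, and hence $\hat w_j^TT\hat w_j=\nu_j/\alpha_j$. These vectors are thus the residuals and directions of exact CG for $T$. Its squared $T$-norm error after $i$ steps is $\sum_{j=i}^n\alpha_j\nu_j$.

The classical bound [17, §6.11.3] states that, for condition number at most $\kappa'$, the energy-norm error after $k$ CG steps is at most $2\rho'^k$ times the initial error. Here $\rho'=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. We may take $\kappa'=\kappa(1+4D)$. Since $\rho>\frac16$,
$$\rho'\le\rho+4D/\sqrt\kappa\le\rho\,e^{24D/\sqrt\kappa}.$$

Let $n$ be the last index with $s_n\ne0$, or let $n\to\infty$ if there is none. By (21)–(22),
$$E_k\,e^{-24kD/\sqrt\kappa}\le2\rho^k(1+Ck\bar\omega).$$
Using $e^{-t}\ge1-t$ and (27), we obtain
$$E_k\le2\rho^k+Ck\bar\omega+24kDE_k/\sqrt\kappa\le2\rho^k+C\kappa k^{5/2}\bar\omega.$$
This proves (17). Together with Lemma 1(d), it gives (7).

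**Step 5: the closing step.** Let $e=-A^{-1}s_k$, and let $\Pi$ be the $A$-orthogonal projector that annihilates $p_k$. Then $\Pi e=e$ and $\Pi u_k=\Pi s_k$, so
$$x_{k+1}=(y_k-e)+\Pi(I-\beta_kA)e+\beta_k(I-\Pi)u_k.$$
The first two terms have $A$-norm at most $17\bar\omega$ and $\theta_kE_k$. The third has $A$-norm $\beta_k|z_k^Tu_k|/\|p_k\|_A\le14\bar\omega$, by Lemma 1(b) and (e). Since $\theta_k\le1$, (17) gives (8). ∎

### A.5 Verification of Remark 3

*The bound (1).* Suppose that $\underline\beta\le\beta_j\le2/\kappa$ in the normalized variables, and that the tests (4) hold through step $k$. Assume inductively that Lemma 1(a)–(e) hold at an index $j<k$. By (9)–(10),
$$|t_{j+1}|=|\beta_ju_j^T(r_{j+1}-s_j)|\le7\kappa h_j.$$
Also $t_1\ge\underline\beta^2/2$. The second test in (4) thus gives $\ell_j/h_j\le42\kappa/(\tau\underline\beta^2)$, and hence
$$\Lambda_j\le\big(42\kappa/(\tau\underline\beta^2)\big)^{\bar m}.$$
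For sufficiently small $\omega$, the induction continues to $j+1$. Then (6) and (8) give (1).

*The case $k=d$.* This is a forward comparison as in [4]. Define $\Phi(0,0)=0$ and, for $w\neq0$,
$$\Phi(s,w)=\Big(s',\ s'-\frac{w^TAs'}{\|w\|_A^2}\,w\Big),\qquad s'=s-\frac{\|s\|^2}{\|w\|_A^2}Aw.$$
This map is homogeneous of degree one. On $\{\|s\|\le3\|w\|,\ w\ne0\}$, its derivative is bounded in terms of $\kappa$ alone. It is therefore Lipschitz on the cone $\|s\|\le\|w\|$, with a constant depending only on $\kappa$.

Exact CG on the quadratic model iterates $\Phi$ inside this cone. By (18), (19) and (23), which do not use (20), the pairs $(s_j,w_j)$ also lie in the cone and iterate $\Phi$ with errors $O_\kappa(\bar\omega)$. The initial pairs differ by $O(\omega)$.

Exact CG terminates within $d$ steps, so $E_d=O_{\kappa,d}(\bar\omega)$. Step 5 and (6) then give $\|x_{d+1}-x^*\|=M\cdot O(\|x_0-x^*\|^2)$ whenever $\Lambda$ is bounded.

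## B Details of the restarted method

*Proof of Theorem 3.* Consider a cycle starting at $x_0\in\mathcal B_{\bar R}(x^*)$ with $g=\|r_0\|=aG$, where $\varepsilon<a\le1$. Then $\xi\le\frac14$.

Strong convexity gives $\|x_0-x^*\|\le g/\mu$. Hence $\|A(x_0-x^*)\|\le g+Mg^2/(2\mu^2)\le1.01g$. It follows that $R\le1.01g/\mu$ and $5R\le\bar R$. By (6),
$$\omega\le6ca\kappa^{-3}\le96c\,\xi^2\kappa^{-3}.$$

Let $\bar k=\lceil\ln(6\sqrt\kappa/\xi)/\ln(1/\rho)\rceil$. Since $\ln(1/\rho)\ge2/\sqrt\kappa$,
$$K_{\bar k}\lesssim\kappa^{9/4}\ln^{5/2}(6\sqrt\kappa/\xi)\lesssim\kappa^{5/2}\xi^{-1/2},\qquad\text{so}\qquad\sqrt\kappa\,K_{\bar k}\,\omega\lesssim c\,\xi.$$
For small $c$, Theorem 2 therefore applies with $\Lambda=1$ through step $\bar k$. If the cycle has not ended earlier, (17) in the original variables gives
$$\|s_{\bar k}\|\le1.01\sqrt\kappa\,\big(2\rho^{\bar k}+CK_{\bar k}\omega\big)g\le\xi g.$$

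The cycle thus ends at some $k\le\bar k$, after at most $\bar k+1$ new gradient evaluations. By Lemma 1(a) and (d), $y_k\in\mathcal B_{\bar R}(x^*)$ and
$$\|\nabla f(y_k)\|\le\xi g+12\omega\mu R\le2\xi g.$$
The same argument then applies to the next cycle.

Let $a_i$ and $\xi_i$ be the values in cycle $i$, with $a_0=1$. We have shown that
$$a_{i+1}\le2\xi_ia_i=\tfrac12\max\{a_i^{3/2},\varepsilon\}.$$
Hence the number $J$ of cycles is finite. If $J\ge2$, then $\varepsilon<a_{J-1}\le2^{-(3/2)^{J-2}}$, which gives the bound on $J$.

Finally, $1/\xi_i\le2a_i/a_{i+1}$ for $i<J-1$, and $1/\xi_{J-1}\le4a_{J-1}/\varepsilon$. Thus $\prod_i\xi_i^{-1}\le4^J/\varepsilon$. Summing $\bar k+1$ over the cycles and adding the initial gradient proves the count. ∎

## C Details of the instability

*Proof of Theorem 1.* Put $k=m-1\ge2$ and $d=k+2$. Let $A$ be the $d\times d$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. It is positive definite. Let $e_1,\dots,e_d$ be the coordinate vectors, put $e_{d+1}=0$, and define
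$$U_j=e_1+\dots+e_{j+1},\qquad x_0=-\sum_{j=0}^{d-1}U_j,\qquad\hat y_j=x_0+\sum_{i<j}U_i.$$
Then $AU_j=e_{j+1}-e_{j+2}$, $\|U_j\|_A=1$, $-A\hat y_j=e_{j+1}$, and $\hat y_d=0$. Also $\|\hat y_j-x_0\|\ge1$ for $j\ge1$.

Let $\mu=\lambda_{\min}(A)/2$ and $L=\kappa\mu$, so that $\beta<2/(\kappa\mu)$ is small. Fix a smooth cutoff $\chi$ that equals $1$ on $\mathcal B_{1/3}(x_0)$ and vanishes outside $\mathcal B_{2/3}(x_0)$. With $v=e_{k+1}+e_{k+2}$ and $D\in[-\frac34,-\frac14]$, set
$$f(x)=\tfrac12x^TAx-(-\beta)^{k-1}D\,\chi(x)\,v^T(x-x_0).$$
Below, the constants in $O(\cdot)$ depend only on $m$.

For large $\kappa$, Assumption 1 holds globally with $x^*=0$ and $M=O(\beta^{m-2})$. This gives the asserted bound on the initial distance.

**Growth of the gap.** We use the notation of A.1. We claim that, for $1\le j\le k$,
$$\begin{gathered}y_j=\hat y_j+O(\beta),\qquad p_j=\beta\big(U_{j-1}+O(\beta)\big),\qquad t_j=\beta^2\big(1+O(\beta)\big),\\ z_j=O(\beta^{k-j+1}),\qquad\delta_j=(-\beta)^{k-j}\big(Dv+O(\beta)\big).\end{gathered}\tag{28}$$

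At both $x_0$ and $x_1$, we have $r(x)=-Ax+(-\beta)^{k-1}Dv$. Hence $p_1=\beta r_0$, $z_1=0$ and $\sigma_0=(1+O(\beta))/\beta$. The point $y_1$ lies outside the support of $\chi$, so $\delta_1=s_1+Ay_1=(-\beta)^{k-1}Dv$. This proves (28) for $j=1$.

Whenever $y_j$ and $x_{j+1}$ lie outside the support of $\chi$, (9)–(10) give
$$c_jt_j=p_j^T\delta_j+\beta z_j^Tu_j,\qquad z_{j+1}=-\delta_j-c_jz_j,\qquad s_{j+1}+Ay_{j+1}=(\sigma_j-1)z_{j+1}.\tag{29}$$

Assume (28) for some $j<k$. Then $s_j=e_{j+1}+O(\beta)$ and $q_j=\beta(e_{j+1}-e_j+O(\beta))$. Thus $u_j=U_j+O(\beta)$ and $x_{j+1}=\hat y_j+O(\beta)$, so (29) applies.

Since $v\perp U_i$ for $i<k$, we obtain $c_j=O(\beta^{k-j})$. It follows in turn that
$$p_{j+1}=\beta\big(U_j+O(\beta)\big),\qquad z_{j+1}=-(-\beta)^{k-j}\big(Dv+O(\beta)\big),$$
$$t_{j+1}=\|p_{j+1}\|_A^2-p_{j+1}^Tz_{j+1}=\beta^2\big(1+O(\beta)\big).$$
By (11), $\sigma_j=(1+O(\beta))/\beta$. Now (10) and (29) give (28) at $j+1$.

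**The last two steps.** At $j=k$, (28) gives $s_k=e_{k+1}+Dv+O(\beta)$ and $q_k=O(\beta)$. Hence $u_k=O(1)$, and (29) gives $c_k=O(1)$. Therefore, for a scalar $\lambda=O(1)$,
$$p_{k+1}=\beta s_k+\lambda p_k,\qquad r_{k+1}=e_{k+1}+O(\beta),\qquad q_{k+1}=-Dv+O(\beta).$$
Because $U_{k-1}$ is orthogonal to both $v$ and $e_{k+1}$,
$$t_{k+1}=\beta\big(D(1+2D)+O(\beta)\big),\qquad p_{k+1}^Tr_{k+1}=\beta\big(1+D+O(\beta)\big).$$

The difference $t_{k+1}-t_1$ is continuous in $D$. It is positive at $D=-\frac34$ and negative at $D=-\frac14$. Choose $D$ so that $t_{k+1}=t_1$. Necessarily $D=-\frac12+O(\beta)$.

For $1\le j\le m=k+1$, both $t_j/t_1$ and $\|r_j\|/\|r_0\|$ now equal $1+O(\beta)$. The tests (4) therefore hold when $\kappa$ is large.

Finally, $\Gamma_{k+1}=-1/(2\beta)+O(1)$. This gives
$$y_{k+1}=O(1),\qquad s_{k+1}=\frac{v}{4\beta}+O(1),\qquad q_{k+1}^Ts_{k+1}=\frac1{4\beta}+O(1).$$
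By (3),
$$x_{m+1}=y_{k+1}+\beta s_{k+1}+\beta\,\frac{q_{k+1}^Ts_{k+1}}{t_{k+1}}\,p_{k+1}=\frac{p_{k+1}}{4\beta^2}+O(1).$$
Since $s_k\perp p_k$, we have $\|p_{k+1}\|\ge\beta\|s_k\|=\beta(2^{-1/2}+O(\beta))$. Hence $\|x_{m+1}\|\ge1/(6\beta)\ge\kappa\mu/12$ for large $\kappa$. As $A$ and $x_0$ depend only on $m$, the theorem follows. ∎

Appending two decoupled quadratic coordinates with curvatures $\mu$ and $L$, both started at zero, leaves the run unchanged. It makes $\kappa$ the exact condition number of $\nabla^2f(x^*)$.

## D Limitations

The results are local and assume exact arithmetic. We do not claim that the powers of $k$ and $\kappa$ in Theorems 2 and 3 are optimal. The polynomial remainder is proved for the Chebyshev bound, while the constant in the $d$-step quadratic estimate may still grow exponentially with $d$. Theorem 1 treats constant mixing parameters and does not cover the eigenvalue-based adaptive choice of [1].
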